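# Through the hourglass: the growth rates of forgetting in finite constraint languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting variables may enlarge a formula. This article determines by how much, for every finite constraint language over a finite domain that contains a relation neither empty nor full. The measure is the size of the smallest CNF formula over the remaining variables that expresses forgetting, in the worst case over formulae of size $N$. This size is either $\Theta(N^e)$ for a positive integer $e$, or $2^{\Theta(N)}$. It is polynomial exactly when the language has a near-unanimity polymorphism. The exponent is characterized by polymorphism identities and is computable, and every positive integer occurs. Growth is linear exactly when the language has both a near-unanimity polymorphism and the polymorphisms of congruence 3-permutability. In the polynomial case, a result of size $O(N^e)$ can be produced in polynomial time. No complexity assumption is used.

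## 1 Introduction

Forgetting removes some variables from a knowledge base and keeps all it says about the others. It is often recommended for saving memory, speeding up reasoning and making knowledge easier to read [10, 11]. Liberatore [21] observed that these benefits depend on the result being small, which it may not be. Three examples show how different the outcomes are.

- If all clauses are positive, a variable is forgotten by deleting the clauses that contain it. The formula never grows.
- The implications $x_i\to z$ and $z\to y_i$, for $i=1,\dots,n$, have total size $4n$. Forgetting $z$ requires $n^2$ clauses $x_i\to y_j$. In [21], a variable like $z$ is compared to the neck of an hourglass.
- The equations $z_i=z_{i-1}\oplus x_i$ with $z_0=z_n=0$ have linear size. Forgetting all $z_i$ leaves a parity condition, which requires $2^{n-1}$ clauses.

Deciding whether a specific formula stays within a given size is hard, even in the Horn case [21]. The designer of a knowledge base may ask another question: given the kinds of constraints it is built from, how much growth can forgetting cause? The conclusions of [21] recall that binary clauses give a quadratic bound, and point to the other classes of Post's lattice as cases to investigate.

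This article answers the question for all finite sets of constraint types, over the Boolean domain or any other finite domain. Apart from languages with only empty and full relations, the worst-case CNF size after forgetting is of one of the orders

$$N,\quad N^2,\quad N^3,\quad\dots,\qquad 2^{\Theta(N)}.$$

No such language has growth $N\log N$, $N^{3/2}$, $N^{\log N}$ or $2^{\sqrt N}$. Each rate also has a single cause. Growth is exponential when the language can simulate an automaton that checks whether two strings differ. Otherwise, the exponent is the largest number of bulbs in an hourglass that the language can define, in a sense that generalizes the second example.

The main step is the matching upper bound in the polynomial case. If no hourglass has more than $e$ bulbs, everything that survives forgetting is captured by looking at $e$ constraints of the original formula at a time. The formula may have any structure, and any number of variables may be forgotten.

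Section 2 introduces constraint languages and the known facts that are used. Section 3 defines the growth of a language, discusses earlier work and gives two tools for lower bounds. Section 4 treats the exponential case and Section 5 the polynomial case. Section 6 states the full classification and spells it out for Post's lattice. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Formulae

Variables range over a finite domain $D$. A *language* is a finite set of relations of positive arity over $D$. The language under study is $\Gamma$. It is always assumed to contain a relation that is neither empty nor full, so $|D|\ge2$. The constants hidden in asymptotic notation depend on $\Gamma$.

A *constraint* is an expression $R(v_1,\dots,v_r)$ with $R\in\Gamma$, where variables may repeat. A *$\Gamma$-formula* is a finite set of constraints, read as their conjunction. Its *models* are the satisfying assignments to its variables.

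A *literal* is a condition $v\in E$ with $E\subseteq D$. A *clause* is a disjunction of literals, and a *CNF formula* is a set of clauses. On the Boolean domain these are the usual notions. The lower bounds in this article allow all literals, while the upper bounds only need those of the form $v\ne a$.

**Definition 1.** The *size* $\|A\|$ of a $\Gamma$-formula or CNF formula $A$ is its number of variable occurrences.

### 2.2 Polymorphisms

Operations on $D$ are applied to tuples coordinate by coordinate. A *polymorphism* of $\Gamma$ is an operation under which every relation of $\Gamma$ is closed. It is *idempotent* if $f(x,\dots,x)=x$. It is a *near-unanimity* polymorphism if it has arity at least three and

$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)=x.$$

A relation is *definable* if it is expressed by an existentially quantified conjunction of constraints, equalities $v=w$ and constants $v=a$. Equalities and constants are only tools for the proofs. They are not assumed to belong to $\Gamma$.

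**Fact 1** ([5, 13]). *A relation is definable if and only if it is closed under all idempotent polymorphisms of $\Gamma$.*

The set $F_n$ of the $n$-ary idempotent polymorphisms is an example of a definable relation, each operation being seen as the tuple of its values.

A *congruence* of a definable relation $Z$ is an equivalence relation on $Z$ that is closed under all idempotent polymorphisms. Congruences form a lattice. The meet is intersection, and the join $\vee$ is the transitive closure of the union.

**Fact 2** ([23]). *If $\Gamma$ has a near-unanimity polymorphism, the congruence lattice of every nonempty definable relation is distributive.*

The next fact combines two theorems. Its hypothesis is Jónsson's criterion for congruence distributivity [17]. Barto [2] proved that, for finite languages, congruence distributivity implies near-unanimity.

**Fact 3** ([2, 17]). *Let $x,y,z\in F_3$ be the three projections. Let $\alpha,\beta,\gamma$ be the congruences of $F_3$ generated by $(x,z)$, $(x,y)$ and $(y,z)$, respectively. If $(x,z)\in(\alpha\cap\beta)\vee(\alpha\cap\gamma)$, then $\Gamma$ has a near-unanimity polymorphism.*

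**Fact 4** ([12, 16]). *If $\Gamma$ has a near-unanimity polymorphism, whether a partial assignment extends to a model of a $\Gamma$-formula is decidable in polynomial time.*

## 3 Forgetting

Forgetting can be defined by consequences or, equivalently, by models [20, 21]. The second form is used here.

**Definition 2.** Let $Y$ be a set of variables of $A$. A CNF formula $B$ over $Y$ *expresses forgetting all variables except $Y$* from $A$ if the assignments to $Y$ that satisfy $B$ are exactly those that extend to models of $A$. The least size of such a formula is $\mathrm{fs}(A,Y)$.

### 3.1 Size of forgetting

**Definition 3.** The *growth* $g_\Gamma(N)$ is the maximum of $\mathrm{fs}(A,Y)$ over all $\Gamma$-formulae $A$ with $\|A\|\le N$ and all sets $Y$ of their variables.

As stressed in [21], sizes should be compared with that of a minimal formula before forgetting. The definition of growth takes care of this: replacing $A$ with a smaller equivalent $\Gamma$-formula preserves both the bound $N$ and the result of forgetting.

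Several individual fragments have been studied. Wang [25] analyzes forgetting in tractable propositional classes, and Liberatore [22] proves exponential growth for definite Horn formulae.

The closest general result is the theorem of Baker and Pixley [1]; see also [12, 16]. With a near-unanimity polymorphism of arity $d+1$, every definable relation is determined by its projections on $d$ variables. This gives $g_\Gamma(N)=O(N^d)$, which can be far from the truth. Positive clauses of length $d$ have no near-unanimity polymorphism of arity below $d+1$, and yet they never grow.

Other classifications concern different quantities. Berman et al. [4] count the definable relations of each arity. Counting can show that some of them need large CNF formulae, but not that these relations come from small $\Gamma$-formulae. Bulín and Kompatscher [9] bound the length of definitions that keep their quantified variables. Bova, Chen and Valeriote [7] derive hardness of comparing such definitions from the failure of congruence identities, an approach that Section 4 follows in spirit. Berkholz, Mengel and Wilhelm [3] classify the languages that compile into small DNNF circuits. None of these works determines $g_\Gamma$.

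### 3.2 Changing the language

Lower bounds are easier to prove when arbitrary definable relations can serve as constraints. Allowing them costs little.

**Lemma 1.** *For every finite set $\Delta$ of definable relations there is a constant $C$ such that $g_\Delta(N)\le g_\Gamma(CN)+CN$.*

### 3.3 Necessary clauses

A *mixture* of two assignments gives each variable the value it has in one of the two. All lower bounds below come from the following standard fooling-set argument.

**Lemma 2.** *Let $\Sigma$ be a set of at least two assignments to $Y$, none of which extends to a model of $A$. If every two distinct members of $\Sigma$ have a mixture that extends to a model, then $\mathrm{fs}(A,Y)\ge|\Sigma|$.*

## 4 Size after forgetting, exponential case

Saying in CNF that two strings of $n$ bits differ takes $2^n$ clauses, although an automaton with two states can check it. This section shows that every language without a near-unanimity polymorphism can simulate enough of that automaton.

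Let $\mathbf0$ and $\mathbf1$ be the first and second projections in $F_2$. Consider the five tuples

$$(\mathbf0,\mathbf0,\mathbf0,\mathbf0),\quad(\mathbf1,\mathbf1,\mathbf0,\mathbf0),\quad(\mathbf0,\mathbf0,\mathbf1,\mathbf1),\quad(\mathbf1,\mathbf1,\mathbf1,\mathbf1),\quad(\mathbf0,\mathbf1,\mathbf0,\mathbf1).$$

A tuple $(u,v,c,d)$ is read as a transition from state $u$ to state $v$ on the input bits $c,d$. The first four keep the state when the bits agree. The fifth changes it on a disagreement.

Let $H\subseteq F_2^4$ be the closure of these tuples under the idempotent polymorphisms. It is definable by Fact 1. Explicitly, $(u,v,c,d)\in H$ if and only if some $t\in F_5$ satisfies

$$\begin{aligned}u(x,y)&=t(x,y,x,y,x),&\quad v(x,y)&=t(x,y,x,y,y),\\ c(x,y)&=t(x,x,y,y,x),& d(x,y)&=t(x,x,y,y,y).\end{aligned}$$

The closure may add states and transitions. These are harmless unless they let the automaton accept two equal strings.

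**Definition 4.** The relation $H$ *leaks* if there are $u_0,\dots,u_r\in F_2$ and $w_1,\dots,w_r\in\{\mathbf0,\mathbf1\}$ such that $u_0=\mathbf0$, $u_r=\mathbf1$ and $(u_{i-1},u_i,w_i,w_i)\in H$ for all $i$.

**Lemma 3.** *If $H$ leaks, then $\Gamma$ has a near-unanimity polymorphism.*

The proof first obtains from the leak a case of the shifting property of Gumm [14], and then uses it to verify the hypothesis of Fact 3.

**Lemma 4.** *If $H$ does not leak, then $g_\Gamma(N)=2^{\Theta(N)}$.*

The two lemmas immediately give the result of this section.

**Theorem 1.** *If $\Gamma$ has no near-unanimity polymorphism, then $g_\Gamma(N)=2^{\Theta(N)}$.*

## 5 Size after forgetting, polynomial case

### 5.1 Hourglasses

In this section, the coordinates of a relation $Q$ are divided into two blocks, the *control* and the *neck*. The set of necks compatible with the control $a$ is written $Q(a)$.

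**Definition 5.** A *$k$-hourglass* consists of definable relations $Q_1,\dots,Q_k$ whose necks have the same length, two controls $a_i,b_i$ for each $Q_i$, and necks $z_1,\dots,z_k$, such that:

- **(H1)** $Q_1(a_1)\cap\dots\cap Q_k(a_k)=\emptyset$;
- **(H2)** $z_j\in Q_i(a_i)$ whenever $j\ne i$;
- **(H3)** $z_j\in Q_i(b_i)$ for all $i,j$.

Each $Q_i$ is a bulb, switched on by $a_i$ and off by $b_i$. The bulbs cannot all be on. If bulb $i$ is off, the neck $z_i$ works whether the others are on or off.

The second example of the introduction is a 2-hourglass. Its relations are $x\to z$ and $z\to y$, switched on by $x=1$ and $y=0$. Its necks are $z_1=0$ and $z_2=1$. In general, attaching $n$ copies of each bulb to one neck creates $n^k$ conflicts, each needing its own clause.

**Lemma 5.**

1. *$\Gamma$ has a 1-hourglass. If it has a $(k+1)$-hourglass with $k\ge1$, it has a $k$-hourglass.*
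2. *If $\Gamma$ has a near-unanimity polymorphism of arity $m$, it has no $m$-hourglass.*
3. *If $\Gamma$ has a $k$-hourglass, then $g_\Gamma(N)=\Omega(N^k)$.*

The upper bound requires extracting an hourglass from an arbitrary formula, where the controls $b_i$ are not readily available. The next lemma replaces them with a connectivity condition. The *graph* of $Q$ is the bipartite graph that joins each control $a$ to the necks in $Q(a)$.

**Lemma 6.** *Let $k\ge2$. Suppose that definable relations $Q_i$, controls $a_i$ and necks $z_i$, for $i=1,\dots,k$, satisfy (H1) and (H2). If each $a_i$ is connected to $z_i$ in the graph of $Q_i$, then $\Gamma$ has a $k$-hourglass.*

The sets $Q_i(a_i)$ of an hourglass are relatives of the Jónsson ideals of Kiss and Valeriote [18]. The proof of Lemma 6 uses a common-neighbor construction familiar from the theory of central relations; see [8, 26].

### 5.2 Unfoldings

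For the rest of Section 5, $f$ is a near-unanimity polymorphism of arity $m$, and $A$ is a nonempty satisfiable $\Gamma$-formula with set of models $Z$. The projection of $Z$ on a variable $v$ is $Z_v$. Its projection on the variables of a constraint $c$ is $Z_c$.

**Definition 6.** An *unfolding* of $A$ is a finite tree whose nodes are labeled with variables and constraints of $A$. Every edge joins a variable node to a constraint node. A node labeled $c$ has exactly one neighbor labeled $v$ for each variable $v$ of $c$, and no other neighbors.

A *solution* of the unfolding gives each $v$-node a value in $Z_v$, so that the values around each $c$-node form an element of $Z_c$.

Nodes with the same label may receive different values. Every model $M$ yields a solution $\hat M$, which gives all $v$-nodes the value $M(v)$. The solutions of an unfolding are closed under the idempotent polymorphisms.

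A set $E\subseteq Z_v$ is *absorbing* if $f$ maps into $E$ every tuple over $Z_v$ that has at most one entry outside $E$. Singletons are absorbing. Given sets $K=(K_v)$, a model or solution is *within $K$* if all its values for $v$ lie in $K_v$, for every $v$.

**Lemma 7.** *Let all sets $K_v$ be absorbing. If every unfolding has a solution within $K$, then $A$ has a model within $K$.*

This lemma is not new: it is a form of a theorem of Kozik [19, Theorem 7.1]. A direct proof of this case is included for completeness. It uses the method of tree patterns of Barto and Kozik, as presented in [8, 19].

### 5.3 How to forget

Different variables may carry the same information, in whole or in part. A chain of equalities is the simplest example. It entails quadratically many equalities, but only those between each variable and one representative need to be written. Partial sharing is handled by splitting variables into indivisible pieces of information.

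**Definition 7.** A *feature* is a meet-irreducible congruence $\mu$ of $Z$. This means that the intersection $\mu^*$ of the congruences strictly containing $\mu$ is different from $\mu$.

Let $\theta_v$ be the congruence relating the models that agree on $v$. The variable $v$ *sees* $\mu$ if $\theta_v\subseteq\mu$, that is, if the value of $v$ determines the $\mu$-class of a model. A constraint *sees* $\mu$ if one of its variables does.

Two standard properties are used, where the empty intersection is $Z\times Z$. The first holds by finiteness and the second by distributivity.

- **(F1)** Every congruence is the intersection of the features that contain it.
- **(F2)** If a feature contains an intersection of congruences, it contains one of them.

Let $Y$ be the set of variables to remember. A feature $\mu$ is *visible* if some variable of $Y$ sees it. Its *representative* $y_\mu$ is the first such variable in a fixed order of $Y$. For each constraint $c$, let

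$$Y_c=\{y\in Y\mid y\text{ occurs in }c\}\ \cup\ \{y_\mu\mid \mu\text{ is visible and }c\text{ sees }\mu\}.$$

A variable sees at most as many features as there are partitions of $D$. Therefore $|Y_c|$ is bounded by a constant that depends only on $\Gamma$.

**Lemma 8.** *Let $e\ge1$, and let $\Gamma$ have a near-unanimity polymorphism and no $(e+1)$-hourglass. An assignment to $Y$ extends to a model of $A$ if and only if its restriction to $Y_{c_1}\cup\dots\cup Y_{c_e}$ does, for all $c_1,\dots,c_e\in A$, not necessarily distinct.*

This is the central lemma. If an assignment does not extend, Lemma 7 provides a conflict on a tree. Each piece of information involved in the conflict occupies a subtree. Either $e$ nodes meet all these subtrees, or $e+1$ of the subtrees are disjoint. In the first case, $e$ constraints already reveal the conflict. In the second, the disjoint subtrees become the bulbs of an hourglass. This exact duality between covering and packing in trees is the reason why the exponent is an integer.

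Lemma 8 is also an algorithm: for every choice of $e$ constraints, write one clause for each assignment to $Y_{c_1}\cup\dots\cup Y_{c_e}$ that does not extend.

**Theorem 2.** *Let $\Gamma$ have a near-unanimity polymorphism, and let $e$ be the largest integer such that $\Gamma$ has an $e$-hourglass. Then $g_\Gamma(N)=\Theta(N^e)$. Given a $\Gamma$-formula of size $N$ and a set of its variables, a CNF formula of size $O(N^e)$ that expresses forgetting them can be computed in polynomial time.*

## 6 Size after forgetting, all finite languages

The relations in an hourglass may have any arity. Their existence is nevertheless decided by a finite test.

**Lemma 9.** *Let $k\ge2$. The language $\Gamma$ has no $k$-hourglass if and only if it has polymorphisms $t_1,\dots,t_k$ of arity $2k-1$ and $w$ of arity $k$ such that, for every $i$,*

$$\begin{aligned}t_i(\underbrace{x,\dots,x}_{k-1},\underbrace{y,\dots,y}_{k})&=x,\\ t_i(z_1,\dots,z_{i-1},z_{i+1},\dots,z_k,\ z_1,\dots,z_k)&=w(z_1,\dots,z_k).\end{aligned}\tag{$I_k$}$$

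For $k=2$, set $p(x,y,z)=t_2(x,y,z)$ and $q(x,y,z)=t_1(z,x,y)$. The identities become

$$p(x,y,y)=x,\qquad p(x,x,y)=q(x,y,y),\qquad q(x,x,y)=y.\tag{$*$}$$

These are the identities of Hagemann and Mitschke for congruence 3-permutability [15].

**Theorem 3.** *Let $\Gamma$ be a finite language over a finite domain, containing a relation that is neither empty nor full.*

1. *If $\Gamma$ has no near-unanimity polymorphism, then $g_\Gamma(N)=2^{\Theta(N)}$.*
2. *Otherwise $g_\Gamma(N)=\Theta(N^e)$, where $e$ is the least positive integer such that $\Gamma$ has polymorphisms satisfying $(I_{e+1})$.*

*In particular, growth is linear if and only if $\Gamma$ has a near-unanimity polymorphism and polymorphisms satisfying $(*)$. The case that applies and the exponent $e$ are computable from $\Gamma$.*

The growth rate only depends on which relations are definable. On the Boolean domain the possibilities are known from Post's lattice [6, 24], and the classification becomes a table.

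**Theorem 4.** *Let $\Gamma$ be a finite Boolean language containing a relation that is neither empty nor full. If $\Gamma$ has the same definable relations as a language in the table, where $d\ge2$, its growth is as shown. Otherwise its growth is $2^{\Theta(N)}$.*

| Language | Growth |
|---|---|
| $\{x=y\}$ or $\{x\ne y\}$ | $\Theta(N)$ |
| $\{x_1\vee\dots\vee x_d\}$ or $\{\neg x_1\vee\dots\vee\neg x_d\}$ | $\Theta(N)$ |
| $\{x\to y\}$ or all binary clauses | $\Theta(N^2)$ |
| $\{x\to y,\ x_1\vee\dots\vee x_d\}$ or $\{x\to y,\ \neg x_1\vee\dots\vee\neg x_d\}$ | $\Theta(N^d)$ |

Every positive integer therefore occurs as an exponent.

## 7 Conclusions

For a finite language over a finite domain, the worst-case cost of forgetting can be computed before any formula is written. The possible costs are well separated. A language with growth $o(N^2)$ has at most linear growth, and one with growth $2^{o(N)}$ has at most polynomial growth.

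In the polynomial case, the result of forgetting is a conjunction of projections of the original set of models. These have bounded arity and inherit the near-unanimity polymorphism. Reasoning from the result therefore remains tractable.

The classification concerns the worst case and CNF results without auxiliary variables. It does not address the complexity gaps left in [21] for the problem of checking the size of a specific instance. Two further questions arise from it. The first is how efficiently the exponent can be computed, since the procedure given here is an exhaustive search. The second concerns infinite domains, such as those of temporal and spatial reasoning. Both Fact 3 and the proof of Lemma 7 rely on finiteness, and it is not clear which growth rates are possible without it.

## A Proofs

**Lemma 1.** *If $\Delta$ is a finite set of definable relations, then $g_\Delta(N)\le g_\Gamma(CN)+CN$ for some constant $C$.*

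*Proof.* Let $A$ be a $\Delta$-formula of size at most $N$, and $Y$ a set of its variables. If $A$ is unsatisfiable, the empty clause expresses forgetting.

Otherwise, replace each constraint with its definition, using fresh quantified variables. The result is a conjunction of $\Gamma$-constraints, equalities and constants. It has size $O(N)$ and the same projection on $Y$. The equalities partition its variables into classes. Replace each variable with a representative of its class, chosen in $Y$ when possible. By satisfiability, each representative is bound to at most one constant.

Let $A'$ be the resulting set of $\Gamma$-constraints. Let $Y'$ consist of its variables that are in $Y$ or are bound to a constant. Take a CNF formula of size $\mathrm{fs}(A',Y')$ that expresses forgetting all variables except $Y'$ from $A'$. Replace the variables of $Y'\setminus Y$ with their constants and simplify. Add clauses for the constants on $Y$ and for the equality of each variable of $Y$ with its representative. The additions have size $O(N)$, and the result expresses forgetting all variables except $Y$ from $A$. ∎

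**Lemma 2.** *If $|\Sigma|\ge2$, no member of $\Sigma$ extends, and every two distinct members have a mixture that extends, then $\mathrm{fs}(A,Y)\ge|\Sigma|$.*

*Proof.* Let $B$ express forgetting. Each member of $\Sigma$ falsifies a clause of $B$. A clause falsified by two assignments is falsified by all their mixtures, so these clauses are distinct. They are nonempty because $B$ is satisfiable. ∎

**Lemma 3.** *If $H$ leaks, then $\Gamma$ has a near-unanimity polymorphism.*

*Proof.* If $t$ witnesses $(u,v,\mathbf1,\mathbf1)\in H$, then $t(x_3,x_4,x_1,x_2,x_5)$ witnesses $(u,v,\mathbf0,\mathbf0)\in H$. Every step $(u,v)=(u_{i-1},u_i)$ of the leak therefore has a $t\in F_5$ satisfying the identities

$$u(p,q)=t(p,q,p,q,p),\qquad v(p,q)=t(p,q,p,q,q),\qquad t(p,p,q,q,p)=t(p,p,q,q,q)=p.$$

Work in $F_3$ with the notation of Fact 3, and let $\delta=(\alpha\cap\beta)\vee(\alpha\cap\gamma)$. Note that $\delta\subseteq\alpha$.

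*Shifting.* Let $\varepsilon\in\{\beta,\gamma\}$. The claim is that $a\,\alpha\,b$, $a'\,\delta\,b'$, $a\,\varepsilon\,a'$ and $b\,\varepsilon\,b'$ together imply $a\,\delta\,b$. For each step of the leak,

$$u(a,b)=t(a,b,a,b,a)\ \ \varepsilon\ \ t(a,b,a',b',a')\ \ \delta\ \ t(a,b,a',b',b')\ \ \varepsilon\ \ t(a,b,a,b,b)=v(a,b).$$

The two outer elements are $\alpha$-related to $a$ by idempotence. The two inner ones are $\alpha$-related to $t(a,a,a',a',a')=a$. Both $\varepsilon$-pairs thus lie in $\alpha\cap\varepsilon\subseteq\delta$, and $u(a,b)\,\delta\,v(a,b)$. Chaining the steps gives $a=u_0(a,b)\ \delta\ u_r(a,b)=b$.

*The hypothesis of Fact 3.* Fix a step of the leak. For $p,q\in F_3$, the pair

$$P(p,q)=\big(t(x,z,p,q,x),\ t(x,z,p,q,z)\big)$$

lies in $\alpha$. In the chain

$$t(x,z,y,y,x)\ \ \beta\ \ t(x,z,y,y,y)\ \ \gamma\ \ t(x,z,y,y,z),$$

all three elements are $\alpha$-related to $x$, as is seen by replacing $z$ with $x$. Hence $P(y,y)\in\delta$. Shifting along $\beta$ gives $P(x,y)\in\delta$. Shifting along $\gamma$ then gives $P(x,z)\in\delta$, that is, $u(x,z)\,\delta\,v(x,z)$. Chaining the steps gives $x\,\delta\,z$, and Fact 3 applies. ∎

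**Lemma 4.** *If $H$ does not leak, then $g_\Gamma(N)=2^{\Theta(N)}$.*

*Proof.* Writing a clause for each excluded assignment gives $g_\Gamma(N)\le N|D|^N$. For the lower bound, consider

$$u_0=\mathbf0\ \wedge\ u_n=\mathbf1\ \wedge\ \bigwedge_{i=1}^nH(u_{i-1},u_i,c_i,d_i),$$

where each of $u_i,c_i,d_i$ is a block of $|D|^2$ variables. This formula has size $O(n)$ over a fixed finite set of definable relations. Remember only the blocks $c_i$ and $d_i$.

For $w\in\{\mathbf0,\mathbf1\}^n$, let $\sigma_w$ set $c_i=d_i=w_i$ for all $i$. An extension of $\sigma_w$ to a model would be a leak. Suppose that $w$ and $w'$ differ at position $i$. Changing $(c_i,d_i)$ to $(\mathbf0,\mathbf1)$ in $\sigma_w$ gives a mixture of $\sigma_w$ and $\sigma_{w'}$. It extends to a model by setting $u_j=\mathbf0$ for $j<i$ and $u_j=\mathbf1$ for $j\ge i$.

By Lemma 2, the size after forgetting is at least $2^n$. Lemma 1 and the monotonicity of $g_\Gamma$ give $g_\Gamma(N)=2^{\Omega(N)}$. ∎

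**Lemma 5.** *The numbers $k$ for which a $k$-hourglass exists form a nonempty initial segment of the positive integers, and are below the arity of every near-unanimity polymorphism. Each gives $g_\Gamma(N)=\Omega(N^k)$.*

*Proof.* (1) Take distinct $a,b\in D$. The relation $\{b\}\times D$ is a 1-hourglass with controls $a$ and $b$. Given a $(k+1)$-hourglass, replace each set $Q_1(x)$ with $Q_1(x)\cap Q_{k+1}(a_{k+1})$, and drop the last bulb and the last neck. The result is a $k$-hourglass.

(2) Suppose that an $m$-hourglass exists. Apply the near-unanimity polymorphism $f$ to the $m$ pairs of $Q_i$ given by $(a_i,z_j)$ in each position $j\ne i$ and $(b_i,z_i)$ in position $i$. This shows $f(z_1,\dots,z_m)\in Q_i(a_i)$ for every $i$, contrary to (H1).

(3) For $k=1$, take $n$ constraints on distinct variables, all using a relation of $\Gamma$ that is neither empty nor full, and forget nothing. Apply Lemma 2 to $n$ assignments, the $j$th of which violates only the $j$th constraint.

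For $k\ge2$, take the constraints $Q_i(x_{ij},z)$ for $1\le i\le k$ and $1\le j\le n$, with disjoint control blocks $x_{ij}$ and a common neck block $z$. This formula has size $O(n)$. Forget $z$.

For $J=(j_1,\dots,j_k)\in\{1,\dots,n\}^k$, let $\sigma_J$ set $x_{ij}=a_i$ if $j=j_i$, and $x_{ij}=b_i$ otherwise. It does not extend, by (H1). Suppose that $J$ and $J'$ differ at position $i$. Changing $x_{ij_i}$ to $b_i$ in $\sigma_J$ gives a mixture of $\sigma_J$ and $\sigma_{J'}$. It extends by $z=z_i$, because of (H2) and (H3). Lemma 2 gives size at least $n^k$. The linear loss in Lemma 1 is negligible since $k\ge2$. ∎

**Lemma 6.** *If $k\ge2$, (H1) and (H2) hold, and each $a_i$ is connected to $z_i$ in the graph of $Q_i$, then $\Gamma$ has a $k$-hourglass.*

*Proof.* The indices are processed one at a time. Processing $i$ changes only $Q_i$, $a_i$ and $z_i$. It preserves (H1) and (H2), and provides a control $b_i$ with

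$$Q_i(a_i)\cup\{z_i\}\subseteq Q_i(b_i).\tag{1}$$

It therefore affects neither (1) for the earlier indices nor connectivity for the later ones. At the end, (1) and (H2) imply (H3).

Write $Q=Q_i$, $a=a_i$ and $C=\bigcap_{j\ne i}Q_j(a_j)$. Then $z_i\in C$ and $Q(a)\cap C=\emptyset$. Let $Q^h$ relate a control to a neck if the graph of $Q$ has a walk of length $2h+1$ between them. These relations are definable and increase with $h$, starting from $Q^0=Q$. By connectivity, $Q^h(a)$ meets $C$ for large $h$.

Let $P=Q^h$ for the last $h$ such that $Q^h(a)\cap C=\emptyset$. The set $P(a)$ contains all $z_j$ with $j\ne i$. Since $Q^{h+1}(a)$ meets $C$, there are necks $u\in P(a)$ and $w\in C$, and a control $b_0$, such that $u,w\in Q(b_0)\subseteq P(b_0)$.

There are two cases.

- Some set $P(b)$ contains all $z_j$ with $j\ne i$ and also meets $C$. Let $P'=P$, $a'=a$ and $b'=b$. Let the new $z_i$ be an element of $P(b)\cap C$.
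- No such set exists. Define $P'$, whose controls are $(k-1)$-tuples of necks, by
$$z\in P'(x_1,\dots,x_{k-1})\iff\exists b\ \ z,x_1,\dots,x_{k-1}\in P(b).$$
Let $a'=(z_j)_{j\ne i}$ and $b'=(u,\dots,u)$. Let the new $z_i$ be $w$. The set $P'(a')$ contains $P(a)$, and misses $C$ by the assumption of this case. The set $P'(b')$ contains both $P(a)$ and $P(b_0)$.

In both cases $P'$ is definable and the new $z_i$ is in $C$. The set $P'(a')$ misses $C$ and contains all $z_j$ with $j\ne i$. The set $P'(b')$ contains all $k$ necks.

Let the new $Q_i$ have pairs of controls of $P'$ as its controls, with $Q_i(x,x')=P'(x)\cap P'(x')$. Set $a_i=(a',b')$ and $b_i=(b',b')$. Then (H1), (H2) and (1) hold. ∎

**Lemma 7.** *If the sets $K_v$ are absorbing and every unfolding has a solution within $K$, then $A$ has a model within $K$.*

*Proof.* Shrink $K$ until it is minimal among the families satisfying the hypothesis. Its sets are nonempty, because a single variable node is an unfolding. It suffices to show that they are singletons. The unfoldings with one constraint node then show that their elements form a model.

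*Step 1: every $a\in K_v$ is taken, at any given $v$-node of any unfolding, by some solution within $K$.*

Let $L_v$ be the set of values with this property. It is absorbing. Indeed, consider $m$ values in $Z_v$, all but possibly one in $L_v$, and a $v$-node of an unfolding. Realize $m-1$ of these values at the node by solutions within $K$. Realize the remaining one by $\hat M$ for a suitable model $M$. Applying $f$ gives a solution within $K$ with the required value at the node.

For each $a\in K_v\setminus L_v$, choose an unfolding and a $v$-node where $a$ cannot be taken. Glue these unfoldings at the chosen nodes to obtain $G_v$, which is a single node if $L_v=K_v$. Given any unfolding $T$, attach a copy of $G_v$ at each $v$-node, for every $v$. A solution of the result within $K$ restricts to a solution of $T$ within $L$. By minimality, $L=K$.

*Step 2: every $K_v$ is a singleton.*

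Suppose that $|K_v|\ge2$. A *pattern* is an unfolding with a root $v$-node, a set of input $v$-nodes, and a set of exempt variable nodes. The root and the inputs are not exempt. For a pattern $p$ and $E\subseteq K_v$, let $p(E)$ be the set of root values of the solutions whose inputs lie in $E$ and whose non-exempt nodes are within $K$.

Step 1 gives $p(K_v)=K_v$. The argument used for $L_v$ shows that $p(E)$ is absorbing if $E$ is. Patterns compose: $q\circ p$ is obtained by attaching a copy of $p$, by its root, to each input of $q$. Its inputs are those of the copies, and $(q\circ p)(E)=q(p(E))$.

Preorder the nonempty absorbing proper subsets of $K_v$ by setting $E\preceq E'$ if $E'=p(E)$ for some pattern $p$. Such subsets exist, since singletons are absorbing. Choose a maximal equivalence class of this preorder, and an inclusion-maximal set $E$ in it.

By the minimality of $K$, some unfolding has no solution within $K$ that puts all its $v$-nodes in $E$. Choose a minimal set of $v$-nodes that no solution within $K$ puts all in $E$. This set is nonempty. Make one of its nodes the root and the others the inputs, and exempt nothing. For the resulting pattern $p$, the set $p(E)$ is nonempty and disjoint from $E$. Since the class of $E$ is maximal, $q(p(E))=E$ for some pattern $q$.

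Let $p'$ be $p$ with all variable nodes exempt except the root and the inputs. The set $p'(E)$ contains $p(E)$. It also contains $E$, as the solutions $\hat M$ show. It is thus strictly larger than $E$, and the choice of $E$ forces $p'(E)=K_v$. For $r=q\circ p$ and $r'=q\circ p'$, this gives $r(E)=E$ and $r'(E)=K_v$.

Let $P$ be the composition of $m$ copies of $r$. Let $P_i$ be the same composition with the $i$th factor replaced by $r'$. Then $P(E)=E$ and $P_i(E)=K_v$. These patterns have the same tree, root and inputs, and a node that is not exempt in $P$ is exempt in at most one $P_i$.

For $a\in K_v$, choose solutions $s_i$ witnessing $a\in P_i(E)$. The solution $f(s_1,\dots,s_m)$ has root value $a$ and inputs in $E$. By absorption, it is within $K$ at every node that is not exempt in $P$. Hence $a\in P(E)=E$. This contradicts $E\ne K_v$. ∎

**Lemma 8.** *If $\Gamma$ has a near-unanimity polymorphism and no $(e+1)$-hourglass, where $e\ge1$, then an assignment $\tau$ to $Y$ extends if and only if all its restrictions to sets $Y_{c_1}\cup\dots\cup Y_{c_e}$ do.*

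*Proof.* One direction is immediate. For the other, suppose that all the restrictions extend but $\tau$ does not.

*Step 1: a conflict on a tree.*

For a visible feature $\mu$, some model agrees with $\tau$ on $y_\mu$, because $y_\mu\in Y_c$ for every constraint $c$ containing it. All such models lie in one $\mu$-class, denoted $\tau_\mu$. Let

$$K_v=\{M(v)\mid M\in Z,\text{ and }M\in\tau_\mu\text{ for every visible }\mu\text{ seen by }v\}.$$

If all but one of $m$ models lie in $\tau_\mu$, so does their image under $f$, because $\mu$ is a congruence and $f$ is a near-unanimity operation. Hence $K_v$ is absorbing.

For $y\in Y$, the set $K_y$ is $\{\tau(y)\}$. To see this, take a constraint $c$ containing $y$ and a model $M'$ that agrees with $\tau$ on $Y_c$. Every feature $\mu$ seen by $y$ is visible, and $M'\in\tau_\mu$. By (F1), any model in all these classes is $\theta_y$-related to $M'$. Its value at $y$ is therefore $M'(y)=\tau(y)$.

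It follows that $A$ has no model within $K$. By Lemma 7, some unfolding $T$ has no solution within $K$. Let $S$ be the set of all solutions of $T$. It is a nonempty definable relation.

*Step 2: regions.*

A *region* is a pair $\rho=(\mu,X)$, where $\mu$ is a visible feature and $X$ is a connected component of the set of nodes of $T$ whose labels see $\mu$. Every region contains a variable node. If it contains a variable node, it contains all neighbors of that node.

In a solution $s$, the value at each variable node of $X$ determines a $\mu$-class. Two such nodes adjacent to the same constraint node determine the same class, since the values around that node come from one model. By connectivity, all variable nodes of $X$ determine the same class, written $s[\rho]$. The map $s\mapsto s[\rho]$ is a homomorphism from $S$ to $Z/\mu$. The solutions $\hat M$ show that it is onto. Let $\kappa_\rho$ be its kernel.

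Say that $s$ *respects* $\rho$ if $s[\rho]=\tau_\mu$. A solution respecting all regions would be within $K$, so there is none.

Order the regions by $(\mu,X)\le(\mu',X')$ if $\mu\subseteq\mu'$ and $X\subseteq X'$. Given a region $(\mu,X)$, every feature $\mu'\supseteq\mu$ is visible and has a region above $(\mu,X)$. Let $\mathcal R$ be inclusion-minimal among the upward closed sets of regions that no solution respects in full. It is nonempty.

Consider the subtrees occupied by the minimal elements of $\mathcal R$. Either at most $e$ nodes meet them all, or $e+1$ of them are pairwise disjoint. This is the usual greedy argument. Root $T$, and select a subtree whose top node is deepest. Every subtree meeting it contains that node. Select the node, discard the subtrees containing it, and repeat. The selected subtrees are disjoint, and the selected nodes meet all subtrees.

*Step 3: $e$ nodes do not suffice.*

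Suppose that at most $e$ nodes meet all minimal elements of $\mathcal R$. They then meet all its elements. For each node, take its label if this is a constraint, and a constraint containing its label otherwise. Repeating some if needed, this gives $c_1,\dots,c_e$ such that the feature of every region in $\mathcal R$ is seen by some $c_i$.

By assumption, some model $M$ agrees with $\tau$ on $Y_{c_1}\cup\dots\cup Y_{c_e}$. It lies in $\tau_\mu$ for each of these features $\mu$. Thus $\hat M$ respects all of $\mathcal R$, a contradiction.

There are therefore $k=e+1$ minimal elements $\rho_i=(\mu_i,X_i)$ of $\mathcal R$ with pairwise disjoint sets $X_i$. Each $\mathcal R\setminus\{\rho_i\}$ is upward closed, so some solution $s_i$ respects all of it.

*Step 4: the bulbs.*

Let $W$ be the set of variable nodes outside all sets $X_i$. A constraint node adjacent to a variable node of $X_i$ belongs to $X_i$. Since the $X_i$ are disjoint, the neighbors of any constraint node all lie in a single set $X_i\cup W$.

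Let $\mathcal R_i$ consist of the regions of $\mathcal R$ that have a variable node in $X_i\cup W$. These sets cover $\mathcal R$. Moreover, $\rho_j\in\mathcal R_i$ if and only if $j=i$. Define

$$\xi_i=\bigcap_{\rho\in\mathcal R_i}\kappa_\rho,\qquad Q_i=\{(x,\ s|_W)\mid x,s\in S,\ x\,\xi_i\,s\}.$$

The relation $Q_i$ is definable by Fact 1. Let $z_i=s_i|_W$, and let $a_i$ be any $s_j$ with $j\ne i$. Since $a_i$ respects $\mathcal R_i$, the set $Q_i(a_i)$ consists of the restrictions to $W$ of the solutions that respect $\mathcal R_i$. This proves (H2).

To prove (H1), suppose that a neck lies in every $Q_i(a_i)$. Then there are solutions $s'_1,\dots,s'_k$ that agree on $W$, with $s'_i$ respecting $\mathcal R_i$. Let $s$ agree with $s'_i$ on $X_i\cup W$, for each $i$. It is a solution, because the neighbors of each constraint node lie in one of these sets. It respects each $\mathcal R_i$, because the class of a region can be read at any one of its variable nodes. It thus respects all of $\mathcal R$, which is impossible.

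*Step 5: connectivity.*

Fix $i$, and let $a_i=s_j$. Let $\lambda$ be the congruence of $S$ relating the solutions that agree on $W$. Two controls related by $\xi_i$ or by $\lambda$ have a common neighbor in the graph of $Q_i$. The control $s_i$ is adjacent to $z_i$. To connect $a_i$ to $z_i$, it is therefore enough to prove $(s_j,s_i)\in\xi_i\vee\lambda$. By Fact 2,

$$\xi_i\vee\lambda=\bigcap_{\rho\in\mathcal R_i}(\kappa_\rho\vee\lambda).$$

Both $s_i$ and $s_j$ respect every $\rho\in\mathcal R_i$ other than $\rho_i$, so the pair lies in $\kappa_\rho$ for these regions. It remains to prove $(s_j,s_i)\in\kappa_{\rho_i}\vee\lambda$.

Let $\kappa^*$ relate two solutions when their classes on $\rho_i$ lie in the same $\mu_i^*$-class. The congruences of $S$ above $\kappa_{\rho_i}$ correspond to those of $Z$ above $\mu_i$. Hence every congruence strictly containing $\kappa_{\rho_i}$ contains $\kappa^*$. Two claims now suffice.

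The first is $(s_j,s_i)\in\kappa^*$. Every region strictly above $\rho_i$ belongs to $\mathcal R$. It differs from $\rho_j$ because it contains $X_i$, so both solutions respect it. The classes $s_i[\rho_i]$ and $s_j[\rho_i]$ thus lie in the same $\mu'$-class for every feature $\mu'\supsetneq\mu_i$. By (F1), the intersection of these features is $\mu_i^*$.

The second is $\lambda\not\subseteq\kappa_{\rho_i}$. Consider the variable nodes outside $X_i$ that are adjacent to $X_i$. Their labels do not see $\mu_i$, since $X_i$ is a connected component. By (F2), there are models $M$ and $M'$ that agree on all these labels and lie in different $\mu_i$-classes. Give the variable nodes of $X_i$ their values in $\hat M'$, and all the others their values in $\hat M$. The values around a constraint node in $X_i$ all agree with $M'$, and those around any other constraint node all agree with $M$. The result is therefore a solution. It agrees with $\hat M$ on $W$ but has a different class on $\rho_i$.

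The two claims give $(s_j,s_i)\in\kappa^*\subseteq\kappa_{\rho_i}\vee\lambda$. Lemma 6 now produces an $(e+1)$-hourglass, contrary to the assumption. ∎

**Theorem 2.** *If $\Gamma$ has a near-unanimity polymorphism and its largest hourglass has $e$ bulbs, then $g_\Gamma(N)=\Theta(N^e)$, and the upper bound is attained in polynomial time.*

*Proof.* Lemma 5 shows that $e$ exists and gives the lower bound.

For the upper bound, an empty $A$ is trivial, and an unsatisfiable $A$ is handled by the empty clause. Otherwise, for each $e$-tuple of constraints, write a clause excluding each assignment to $Y_{c_1}\cup\dots\cup Y_{c_e}$ that does not extend. There are at most $N^e$ tuples, and each contributes constant size. The result expresses forgetting by Lemma 8.

By Fact 4, satisfiability and the projections of $Z$ on boundedly many variables are computable in polynomial time. It remains to compute the sets $Y_c$. The features seen by $v$ correspond to the meet-irreducible congruences of $Z_v\subseteq D$, which are read from a table depending only on $\Gamma$. A variable $y$ sees such a feature exactly when, in the projection of $Z$ on $y$ and $v$, the value of $y$ determines the class of the value of $v$. This identifies the visible features of each constraint and their representatives. ∎

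**Lemma 9.** *For $k\ge2$, there is no $k$-hourglass if and only if $\Gamma$ has polymorphisms satisfying $(I_k)$.*

*Proof.* Suppose that both the polymorphisms and an hourglass exist. The first identity makes $t_i$ idempotent, so it preserves $Q_i$. Apply it to the pairs $(a_i,z_j)$ for $j\ne i$, followed by the pairs $(b_i,z_j)$ for all $j$. This gives $w(z_1,\dots,z_k)\in Q_i(a_i)$ for every $i$, contrary to (H1).

Conversely, suppose that no $k$-hourglass exists. Let $z_1,\dots,z_k\in F_k$ be the projections, and let $a_i=\mathbf0$ and $b_i=\mathbf1$. Let $Q_i\subseteq F_2\times F_k$ be the closure of the same $2k-1$ pairs under the idempotent polymorphisms. Conditions (H2) and (H3) hold by construction, so (H1) fails. Take $w\in\bigcap_iQ_i(\mathbf0)$. For each $i$, the pair $(\mathbf0,w)$ is the image of the generators of $Q_i$ under some $t_i\in F_{2k-1}$. The two components of this equality are the identities $(I_k)$. ∎

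**Theorem 3.** *Growth is $2^{\Theta(N)}$ without a near-unanimity polymorphism. With one, it is $\Theta(N^e)$ for the least $e\ge1$ such that $(I_{e+1})$ can be satisfied. The rate is computable.*

*Proof.* The first case is Theorem 1. In the second, Lemmas 5 and 9 show that $e$ is the largest number of bulbs in an hourglass, so Theorem 2 applies. Growth is linear exactly when $e=1$, and $(I_2)$ is equivalent to $(*)$.

To compute the rate, construct the finite relation $H$ and test whether it leaks, which is a reachability problem. If it does not, growth is exponential by Lemma 4. If it does, Lemma 3 provides a near-unanimity polymorphism. Test $(I_2),(I_3),\dots$ in turn, by enumerating the operations of the required arities. By Lemmas 5 and 9, one of these tests succeeds. ∎

**Theorem 4.** *The Boolean languages of polynomial growth are those described by the table, with the rates shown.*

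*Proof.* In Post's lattice, the clones of idempotent operations that contain a near-unanimity operation are

$$R_2,\quad D_1,\quad S_{02}^d,\quad S_{12}^d,\quad M_2,\quad D_2,\quad S_{00}^d,\quad S_{10}^d\qquad(d\ge2).$$

In this order, they are the clones of idempotent polymorphisms of the languages in the table [6, 24]. Theorem 1 covers all other languages. Exchanging 0 and 1 reduces the cases with negative clauses to those with positive clauses.

For the first row, the polymorphisms $p=x\oplus y\oplus z$ and $q=z$ satisfy $(*)$.

For the second, $p=x\vee(\neg y\wedge z)$ and $q=z\vee(\neg y\wedge x)$ satisfy $(*)$. They preserve positive clauses because $p\ge x$ and $q\ge z$.

The languages of the third row have the 2-hourglass described after Definition 5. They have no 3-hourglass by Lemma 5, since majority is a polymorphism.

For the fourth row, let $Q_i$ relate a control $x$ to a neck $(u_1,\dots,u_d)$ when $(u_i\to x)\wedge(u_1\vee\dots\vee u_d)$ holds. Let $a_i=0$ and $b_i=1$, and let $z_i$ be the $i$th unit vector. This is a $d$-hourglass. The operation that is true when at least two of its $d+1$ arguments are true is a near-unanimity polymorphism. Lemma 5 therefore excludes a $(d+1)$-hourglass. ∎
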